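\documentclass[12pt]{article}
\newcommand{\qed}{\hfill \ensuremath{\Box}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\answerbox}[2]{\par\medskip\noindent\fbox{\parbox{0.97\linewidth}{\textbf{#1} \textit{#2}}}\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\usepackage{amssymb,amsmath}
\title{Cournot Networks That No Coalitional Belief Can Stabilize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent \textbf{Abstract} When identical agents sell equally close substitutes in a linear Cournot market, the grand coalition is stable if deviators expect the outsiders to split into enough coalitions. We determine how far this extends to symmetric networks of substitutes, in terms of the largest total substitution weight $g$ at any agent. If $g\le 2/3$, an explicit allocation lies in the core when deviators expect the outsiders to stand alone. The constant is sharp, and no other belief improves it. For every bound larger than $2/3$ we construct a bipartite graph with equal link weights, with $g$ within that bound, whose core is empty under every belief about the partition of the outsiders. For the complete graph on $n\ge7$ agents we also show that $\lceil n/3\rceil+1$ is the least number of outsider coalitions that deters deviations from the equal split at all degrees of substitution.\\

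\noindent \textbf{Keywords} Cooperative game, Cournot competition, Substitution network, Core, Coalitional beliefs

\section{Introduction}

A group that leaves a cartel cannot compute its profit without a conjecture about how the remaining agents will organize. Lekeas \cite{Lekeas} asked which conjectures keep the cartel together in a linear Cournot market where every two products have the same substitution parameter $\gamma$. For $\gamma\in(0,1]$, his Theorem 2 answers that it is enough to expect sufficiently many outsider coalitions. The extreme belief of this kind, that all outsiders stand alone, defines the $\gamma$-core of Chander and Tulkens \cite{CT} (the name is unrelated to the parameter).

Non-emptiness results for that core are known for homogeneous oligopolies \cite{Chander,Lardon12}, symmetric differentiated oligopolies \cite{Lardon19} and classes of asymmetric aggregative games \cite{Stam}. Probabilistic beliefs are treated in \cite{LS14} and, for symmetric games whose externalities all have one sign, in \cite{LS26}. Closest to our setting are \cite{WM,Takeda}, which study the core under particular patterns of asymmetric substitutability. See \cite{CM} for a survey.

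We keep the identical agents and the linear demand of \cite{Lekeas}, and let each product compete with its neighbors in an arbitrary graph. This leads to the following

\answerbox{Basic Question:}{How strong can substitution be before there is a network in which no coalitional belief supports cooperation?}

For a graph with link weight $\gamma>0$ and maximum degree $\Delta$, the threshold is $\gamma\Delta=2/3$. Given any larger bound on $\gamma\Delta$ and any sufficiently small $\gamma$, we construct a graph in which every division of the monopoly profit is rejected by some coalition, however that coalition expects the outsiders to be partitioned (Theorem \ref{empty}). Up to $2/3$, the belief that outsiders stand alone supports cooperation in every network of substitutes, weighted or not (Theorem \ref{nonempty}). To our knowledge neither statement was known.

We also return to the complete graph. There a sufficient number of coalitions exists, as asserted in \cite{Lekeas}, but the value given for it is too small. For suitable $\gamma\sim3/n$ that value tends to $1$, while more than $n/3$ coalitions are needed. Theorem \ref{complete} gives the best bound that is uniform in $\gamma\in(0,1]$.

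Section 2 sets up the model, section 3 computes worths, section 4 proves the three theorems and section 5 concludes.

\section{The model}

Let $N=\{1,\dots,n\}$ be the set of agents. A \emph{network} is a symmetric matrix $G=(\gamma_{il})$ with non-negative entries and zero diagonal. Agent $i$ produces $q_i\ge0$ at unit cost $c$ and sells at the price
\[
P_i=a-q_i-\sum_{l\in N}\gamma_{il}q_l,\qquad 0<c<a .
\]
The \emph{intensity} of the network is $g=\max_i\sum_l\gamma_{il}$. A graph with link weight $\gamma$ is the network with $\gamma_{il}=\gamma$ on edges and $\gamma_{il}=0$ elsewhere, so that $g=\gamma\Delta$. The market of \cite{Lekeas} is the complete graph. Quantities scale with $a-c$ and profits with $(a-c)^2$, so we normalize $a-c=2$.

Suppose that a non-empty coalition $S$ of size $s$ deviates and that the outsiders form a partition $\mathcal P$ of $N\setminus S$. Then $S$ and the coalitions of $\mathcal P$ choose quantities simultaneously, each maximizing the total profit of its members. The \emph{worth} $v^{\mathcal P}(S)$ is the equilibrium profit of $S$, and $v(N)$ is the monopoly profit.

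A \emph{belief system} gives every non-empty $S\ne N$ a probability distribution over the partitions of its outsiders. An \emph{allocation} is a vector $y\in\mathbb R^N$ with $y(N)=v(N)$, where $y(S)=\sum_{i\in S}y_i$. It lies in the \emph{core} if $y(S)$ is at least the expected worth of $S$, for every $S$. Since agents may occupy different positions, we do not require an equal split.

Under \emph{singleton beliefs} every $S$ is sure that each outsider stands alone, and we write $v^{\circ}(S)$ for its worth. This is the only partition with $n-s$ coalitions. So the conclusion of \cite[Theorem 2]{Lekeas}, that the core is non-empty once the number of outsider coalitions exceeds some $j^*<n-s$, holds in a network exactly when the core is non-empty under singleton beliefs.

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Since $G$ is symmetric, $\|G\|\le g$. Inequalities between vectors, and the positive and negative parts in $x=x^+-x^-$, are taken coordinatewise.

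\section{The worth function}

Fix a partition of $N$. Put $\tau_{il}=1$ if $i$ and $l$ are in the same coalition and $\tau_{il}=1/2$ otherwise. The first proposition is standard. It says that cooperation doubles the weight of a link; see \cite{Murayama} for a systematic use of this fact in merger analysis.

\begin{proposition}\label{eq}
If $g<1$, every partition has a unique equilibrium. It satisfies $1-g\le q_i\le1$ and
\begin{equation}\label{foc}
q_i=1-\sum_{l\in N}\tau_{il}\gamma_{il}q_l,\qquad i\in N .
\end{equation}
An agent who stands alone earns $q_i^2$. In the grand coalition every margin $P_i-c$ equals $1$.
\end{proposition}

\noindent\textbf{Proof:} As $\|G\|<1$, the profit of a coalition is strictly concave in its own quantities. The equilibria are therefore the solutions of the first-order conditions $q_i=\max\{0,1-\sum_l\tau_{il}\gamma_{il}q_l\}$. Every solution lies in $[0,1]^N$. On this cube the right hand side is a contraction in the maximum norm, with values in $[1-g,1]^N$. This gives existence, uniqueness and (\ref{foc}). The last two claims follow by inserting (\ref{foc}) in $P_i-c=2-q_i-(Gq)_i$. \qed

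\medskip

Thus the quantities under full cooperation and under full competition are
\[
q^*=(I+G)^{-1}\one,\qquad q^0=(I+\tfrac12G)^{-1}\one,
\]
and $v(N)=\sum_iq_i^*$. Define
\[
w=2q^*-q^0,\qquad d=Gw .
\]

\begin{proposition}\label{w}
If $g<1$, then $q^0=w+d$, $q^*=w+\frac12d$ and
\begin{equation}\label{grand}
v(N)=\|q^0\|^2+\tfrac14\,d\cdot(I+G)d .
\end{equation}
If $g\le2/3$, then also $w\ge0$.
\end{proposition}

\noindent\textbf{Proof:} We have $(I+G)w=2\cdot\one-(I+G)q^0=q^0$, which gives the first two identities. Total profit at any $q$ equals $v(N)-(q-q^*)\cdot(I+G)(q-q^*)$. At $q^0$ it equals $\|q^0\|^2$, and (\ref{grand}) follows. Expanding the two inverses in powers of $G$, as is usual in network games \cite{BCZ}, and pairing consecutive terms, we get
\[
w=\sum_{k\ge0}G^{2k}\Big[(2-4^{-k})\one-(2-\tfrac12\,4^{-k})G\one\Big].
\]
When $G\one\le\frac23\one$, the $k$th bracket is at least $\frac23(1-4^{-k})\one\ge0$. \qed

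\medskip

Next we compute the worth under singleton beliefs. Fix a non-empty $S\neq N$, let $T=N\setminus S$, and write
\[
G=\begin{pmatrix}A&C^{\top}\\ C&D\end{pmatrix},\quad B=I+A,\quad r=C^{\top}w_T,\quad t=Cw_S,\quad \chi=Cd_S,
\]
where the first block corresponds to $S$. Then
\begin{equation}\label{split}
d_S=Aw_S+r,\qquad d_T=Dw_T+t .
\end{equation}

\begin{proposition}\label{worth}
Let $g<1$ and let $q$ be the equilibrium when $S$ faces singletons. Define $x$ and $z$ by $q_S=q_S^*+\frac12x$ and $q_T=q_T^0+\frac12z$. Then
\begin{align}
Bx+\tfrac12C^{\top}z&=r,\label{sysS}\\
(2I+D)z+Cx&=\chi,\label{sysT}
\end{align}
and
\begin{equation}\label{vS}
4\big(v^{\circ}(S)-\|q_S^0\|^2\big)=d_S\cdot Bd_S+x\cdot Bx-2r\cdot d_S-z\cdot(2t+\chi).
\end{equation}
\end{proposition}

\noindent\textbf{Proof:} Comparing (\ref{foc}) for $q$ and $q^*$ on $S$ gives $Bq_S+\frac12C^{\top}q_T=Bq_S^*+C^{\top}q_T^*$, which is (\ref{sysS}). Comparing it for $q$ and $q^0$ on $T$ gives $(2I+D)(q_T-q_T^0)=C(q_S^0-q_S)$. Since $q_S^0-q_S=\frac12e$ with $e=d_S-x$, this is (\ref{sysT}).

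Let $\pi_S$ be the profit of $S$. At $q^0$ its value is $\|q_S^0\|^2$ and its gradient in the quantities of $S$ is $-Aq_S^0$. By (\ref{split}), $Aq_S^0=Bd_S-r$. Hence
\begin{align*}
4\big(\pi_S(q_S,q_T^0)-\|q_S^0\|^2\big)&=2e\cdot(Bd_S-r)-e\cdot Be\\
&=d_S\cdot Bd_S-x\cdot Bx-2r\cdot d_S+2r\cdot x .
\end{align*}
Replacing $q_T^0$ by $q_T$ lowers $4\pi_S$ by $2z\cdot Cq_S=z\cdot(2t+\chi+Cx)$. Finally, (\ref{sysS}) gives $2r\cdot x-z\cdot Cx=2x\cdot Bx$, and we obtain (\ref{vS}). \qed

\section{The core}

A large star shows why $2/3$ matters. Its center produces about $1-g$ under full cooperation and about $1-g/2$ under full competition. By (\ref{foc}), a leaf gives these quantities the weights $\gamma$ and $\gamma/2$ respectively. So cooperation \emph{raises} the output of the leaves when $1-g<\frac12(1-g/2)$, that is, when $g>2/3$. A further agent attached to a leaf then wants the star to break up. A deviating leaf wants the opposite, since it free-rides on the low output of the center. Our construction puts both kinds of agent into one deviating coalition, which insures it against every reaction of the outsiders.

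\begin{theorem}\label{empty}
For every $\bar g>2/3$ and every sufficiently small $\gamma>0$ there is a connected bipartite graph with link weight $\gamma$ and $\gamma\Delta\le\bar g$ that has the following property. For every allocation $y$, some non-empty coalition $S\neq N$ satisfies
\[
y(S)<v^{\mathcal P}(S)\quad\text{for all partitions $\mathcal P$ of $N\setminus S$.}
\]
In particular, the core is empty under every belief system.
\end{theorem}

\noindent\textbf{Proof:} We may assume $\bar g<1$. Fix an integer $m>2/(3\bar g-2)$ and put
\[
p=4m(m+1)+1,\qquad k=\lfloor\bar g/\gamma\rfloor .
\]
Take a set $H$ of $p$ agents and a set $L$ of $k$ agents, and link every agent of $H$ to every agent of $L$. Attach $m$ new agents of degree one to each agent of $L$, and call the set of these $km$ agents $Z$. For small $\gamma$ we have $\Delta=k$, and the intensity $g=\gamma k\le\bar g$ satisfies
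\begin{equation}\label{mcond}
m(3g-2)\ge2 .
\end{equation}
Below, the constants in $O(\cdot)$ depend only on $m$ and $p$, and never on a partition. Agents in $L\cup Z$ have degree at most $p+m$. So by Proposition \ref{eq}, in every equilibrium,
\begin{equation}\label{range}
q_l=1-O(\gamma)\ \ (l\in L\cup Z),\qquad 1-g\le q_h\le1-\tfrac g2+O(\gamma)\ \ (h\in H).
\end{equation}
Suppose, for a contradiction, that an allocation $y$ satisfies $y(S)\ge\min_{\mathcal P}v^{\mathcal P}(S)$ for all $S$. Write
\[
\kappa=p(1-g)+m,\qquad E=m(k-g).
\]

\emph{Step 1: the grand coalition.} By uniqueness and symmetry, $q^*$ takes constant values $q_H^*,q_L^*,q_Z^*$ on the three classes. Equation (\ref{foc}) reads
\[
q_H^*=1-gq_L^*,\qquad q_L^*=1-\gamma pq_H^*-\gamma mq_Z^*,\qquad q_Z^*=1-\gamma q_L^* .
\]
Hence $q_H^*=1-g+O(\gamma)$, $q_L^*=1-\gamma\kappa+O(\gamma^2)$ and $kmq_Z^*=E+\gamma gm\kappa+O(\gamma^2)$. Adding all quantities gives
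\begin{equation}\label{total}
v(N)=p(1-g)+k-g\kappa+E+O(\gamma).
\end{equation}

\emph{Step 2: single agents.} By Proposition \ref{eq}, an agent of degree $\delta$ who stands alone earns at least $(1-\gamma\delta/2)^2$ against every partition. Therefore
\begin{equation}\label{singles}
y(H)\ge p(1-g)+\tfrac14pg^2,\qquad y(Z)\ge km(1-\gamma)=E .
\end{equation}

\emph{Step 3: the coalition $H\cup L$.} In equilibrium this coalition does at least as well as it would by keeping its monopoly quantities. At $q^*$ it earns $v(N)-kmq_Z^*$. Under any partition, each agent of $Z$ produces at most $1\le q_Z^*+\gamma$. This increase costs the coalition at most $km\gamma^2=\gamma gm$. So $y(H\cup L)\ge v(N)-kmq_Z^*-\gamma gm$, that is,
\begin{equation}\label{upperZ}
y(Z)\le E+\gamma gm(\kappa+1)+O(\gamma^2).
\end{equation}

\emph{Step 4: the insured coalitions.} Fix $i\in L$ and let $S_i=Z\cup\{i\}$. Let $\mathcal P$ be any partition of its outsiders, with equilibrium $q$. The coalition could let each member produce one unit, so
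\begin{equation}\label{unit}
v^{\mathcal P}(S_i)\ge km+1-2\gamma m-\gamma m\sum_{l\in L\setminus\{i\}}q_l-\gamma\sum_{h\in H}q_h .
\end{equation}
Using (\ref{foc}) on $L$, then $q_l\le1$, and then (\ref{foc}) on $H$, we find
\[
\sum_{l\in L}(1-q_l)\ge\sum_{h\in H}q_h\sum_{l\in L}\gamma\tau_{hl}\ge\sum_{h\in H}q_h\sum_{l\in L}\gamma\tau_{hl}q_l=\sum_{h\in H}q_h(1-q_h).
\]
The term $l=i$ on the left is $O(\gamma)$. Substituting in (\ref{unit}) gives
\[
v^{\mathcal P}(S_i)\ge E+1-\gamma m+\gamma\sum_{h\in H}f(q_h)-O(\gamma^2),\qquad f(\xi)=m\xi(1-\xi)-\xi .
\]
The function $f$ is concave, and by (\ref{mcond})
\[
f(1-\tfrac g2)-f(1-g)=\tfrac g4\big(m(3g-2)-2\big)\ge0 .
\]
So its minimum on $[1-g,1-\frac g2]$ is $f(1-g)=(1-g)(gm-1)$. By (\ref{range}), $f(q_h)\ge f(1-g)-O(\gamma)$ for every $h\in H$. This bound does not depend on $\mathcal P$, and thus
\[
y(Z)+y_i\ge E+1-\gamma m+\gamma p(1-g)(gm-1)-O(\gamma^2).
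\]
Subtracting (\ref{upperZ}) leaves $y_i\ge1-\gamma\kappa-\gamma gm(m+1)-O(\gamma^2)$. We sum over the $k$ agents of $L$ and get
\begin{equation}\label{lowerL}
y(L)\ge k-g\kappa-g^2m(m+1)-O(\gamma).
\end{equation}

Now (\ref{total}), (\ref{singles}) and (\ref{lowerL}) give
\[
y(N)-v(N)\ge g^2\Big(\frac p4-m(m+1)\Big)-O(\gamma)=\frac{g^2}4-O(\gamma).
\]
For small $\gamma$ this is positive, which contradicts $y(N)=v(N)$. \qed

\medskip

The example does not rely on corner solutions or degenerate demand. The matrix $I+G$ is strictly diagonally dominant, and every agent produces a positive quantity under every partition.

\answerbox{Answer 1:}{Any bound on the intensity that exceeds $2/3$ admits a graph of identical agents whose grand coalition breaks, whatever the agents believe about the outsiders' coalitions and however the profit is divided.}

We now show that no such example exists when $g\le2/3$. The difficulty is that a deviation can push some outsiders' quantities up and others down, so that $x$ and $z$ in Proposition \ref{worth} have no fixed signs. The next inequality controls their negative parts.

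\begin{proposition}\label{key}
Let $\|G\|\le2/3$. If $x,z$ solve (\ref{sysS}) and (\ref{sysT}) for vectors $r\ge0$ and $\chi\ge Cr$, then
\[
Q:=\tfrac95\|r\|^2+z\cdot\chi-x\cdot Bx-5\|z^-\|^2\ge0 .
\]
\end{proposition}

\noindent\textbf{Proof:} Put $u=(x-r)^+$. As $r\ge0$, we have $x^+\le r+u$ and $\|u\|\le\|r-x^+\|$. By (\ref{sysS}),
\[
\|r\|^2=\|r-x^+\|^2-\|x^+\|^2+2x^+\cdot Bx+z\cdot Cx^+ .
\]
Also $2x^+\cdot Bx-x\cdot Bx=x^+\cdot Bx^+-x^-\cdot Bx^-$ and $x^+\cdot Bx^+\ge\|x^+\|^2$. Hence
\[
\|r\|^2-x\cdot Bx\ge\|u\|^2-x^-\cdot Bx^-+z\cdot Cx^+ .
\]
By (\ref{sysT}) and the non-negativity of the entries of $D$,
\[
z\cdot\chi\ge2\|z^+\|^2+2\|z^-\|^2-2z^-\cdot Dz^++z\cdot Cx .
\]
We add these two bounds and use $z\cdot C(x^++x)\ge-2z^-\cdot Cx^+-z^+\cdot Cx^-$. With $\eta=C^{\top}z^+$ this yields
\begin{equation}\label{Qbound}
Q\ge\tfrac45\|r\|^2+\|u\|^2+2\|z^+\|^2-R_S-R_T,
\end{equation}
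where
\[
R_S=x^-\cdot(Bx^-+\eta),\qquad R_T=2z^-\cdot(Dz^++Cx^+)+3\|z^-\|^2 .
\]
We bound $R_S$ and $R_T$ one coordinate at a time, using the non-negative vectors
\[
\alpha=G\binom{r}{0}=\binom{Ar}{Cr},\qquad \beta=G\binom{u}{z^+}=\binom{Au+\eta}{Cu+Dz^+}.
\]

Let $i\in S$ with $x_i<0$. Row $i$ of (\ref{sysS}) and $r_i\ge0$ give
\[
x_i^-\le(Bx^-)_i\le(Ax^+)_i+\tfrac12\eta_i\le\alpha_i+\beta_i-\tfrac12\eta_i .
\]
So the contribution of $i$ to $R_S$ is at most
\[
(\alpha_i+\beta_i-\tfrac12\eta_i)(\alpha_i+\beta_i+\tfrac12\eta_i)\le(\alpha_i+\beta_i)^2\le\tfrac95\alpha_i^2+\tfrac94\beta_i^2 .
\]

Let $i\in T$ with $z_i<0$. Row $i$ of (\ref{sysT}) and $\chi\ge Cr$ give
\[
2z_i^-\le(Dz)_i+\big(C(x-r)\big)_i\le\beta_i .
\]
Since $(Dz^++Cx^+)_i\le\alpha_i+\beta_i$, the contribution of $i$ to $R_T$ is at most
\[
\beta_i(\alpha_i+\beta_i)+\tfrac34\beta_i^2\le\tfrac12\alpha_i^2+\tfrac94\beta_i^2 .
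\]

The remaining coordinates contribute nothing. As $\|G\|^2\le4/9$,
\[
R_S+R_T\le\tfrac95\|\alpha\|^2+\tfrac94\|\beta\|^2\le\tfrac45\|r\|^2+\|u\|^2+\|z^+\|^2,
\]
and (\ref{Qbound}) gives $Q\ge0$. \qed

\begin{theorem}\label{nonempty}
In every network with $g\le2/3$, the vector
\begin{equation}\label{alloc}
y_i=(q_i^0)^2+\frac15\,d_i^2+\frac1{20}\,w_i(Gd)_i+\frac14\,d_i(Gd)_i,\qquad i\in N,
\end{equation}
lies in the core under singleton beliefs.
\end{theorem}

\noindent\textbf{Proof:} Since $w\cdot Gd=\|d\|^2$, equation (\ref{grand}) shows that $y(N)=v(N)$. Fix a non-empty $S\ne N$. By (\ref{split}) we have $w_S\cdot Ad_S=\|d_S\|^2-r\cdot d_S$, so
\[
4\big(y(S)-\|q_S^0\|^2\big)=d_S\cdot Bd_S-\tfrac15\,r\cdot d_S+\tfrac15\,t\cdot d_T+\chi\cdot d_T .
\]
Subtracting (\ref{vS}),
\[
4\big(y(S)-v^{\circ}(S)\big)=\tfrac95\,r\cdot d_S+\tfrac15\,t\cdot d_T+\chi\cdot d_T+2t\cdot z+z\cdot\chi-x\cdot Bx .
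\]
Proposition \ref{w} gives $w\ge0$. By (\ref{split}), $d_S\ge r\ge0$ and $d_T\ge t\ge0$, and hence $\chi\ge Cr\ge0$. It follows that $r\cdot d_S\ge\|r\|^2$, that $\chi\cdot d_T\ge0$, and that
\[
\tfrac15\,t\cdot d_T+2t\cdot z\ge\tfrac15\|t\|^2-2t\cdot z^-\ge-5\|z^-\|^2 .
\]
Thus $4(y(S)-v^{\circ}(S))\ge Q$, which is non-negative by Proposition \ref{key}. \qed

\answerbox{Answer 2:}{Up to intensity $2/3$, every network of substitutes is stable under singleton beliefs. A stable division of the profit is obtained by solving the two linear systems for $q^*$ and $q^0$.}

Finally we turn to the complete graph, with any $\gamma\in(0,1]$ and no restriction on $g$. Put $b=(1-\gamma)/\gamma\geq0$. With our normalization, Theorem 1 and Corollary 1 of \cite{Lekeas} state that if the outsiders form $j$ coalitions of sizes $s_1,\dots,s_j$, then
\begin{equation}\label{lek}
\frac{v^{\mathcal P}(S)}s=\frac{4(s+b)}{\gamma\,[\,2(s+b)+(s+2b)\Sigma\,]^2},\qquad \frac{v(N)}n=\frac1{\gamma(n+b)},
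\end{equation}
where $\Sigma=\sum_{k=1}^j s_k/(s_k+2b)$. So $S$ accepts the equal split exactly when
\[
\Sigma\ge\zeta:=\frac{2\sqrt{(n+b)(s+b)}-2(s+b)}{s+2b}.
\]
The proof of Theorem 2 in \cite{Lekeas} takes $j^*=\zeta$. However, $\Sigma\le j$ makes $j\ge\zeta$ only a necessary condition. In the illustration given there, $n=46$, $s=4$, $\gamma=0.9$ and $\zeta\approx4.57$, yet five coalitions of sizes $38,1,1,1,1$ give $\Sigma\approx4.27$. The following bound is sufficient, and it is optimal for a single deviator.

\begin{theorem}\label{complete}
Consider the complete graph on $n$ agents.

\noindent(i) Let $\gamma\in(0,1]$. If $\mathcal P$ has $j$ coalitions, where $j\ge(n-s+4)/3$ or $j=n-s$, then $v^{\mathcal P}(S)/s\le v(N)/n$. In particular this holds whenever $j\ge\lceil n/3\rceil+1$.

\noindent(ii) For every $n\ge7$ there is a $\gamma_n\in(0,1]$ at which a single agent earns more than $v(N)/n$ against some partition with $\lceil n/3\rceil$ coalitions. For these markets $n\gamma_n\to3$ and $\zeta\to1$ as $n\to\infty$.
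\end{theorem}

\noindent\textbf{Proof:} Put $U=(1+2b)\Sigma\le n-s$ and $\lambda=(s+2b)/(1+2b)\ge1$. By (\ref{lek}), $S$ accepts the equal split if and only if $(\lambda U)^2\ge4(s+b)(n-s-\lambda U)$. Since $\lambda^2\ge2\lambda-1\ge(s+b)/(1+b)$, the condition
\begin{equation}\label{Ucond}
U^2\ge4(1+b)(n-s-U)
\end{equation}
is sufficient. For $s=1$ it is also necessary.

If (\ref{Ucond}) holds for some $U\geq0$, it holds for all larger $U$. The function $\xi\mapsto\xi/(\xi+2b)$ is concave on $[1,\infty)$. So, as observed in \cite[Proposition 1]{Lekeas}, $U$ is smallest when there are $J=j-1$ singletons and one coalition of size $M=n-s-J$. For that partition
\[
U=J+\mu,\qquad \mu=\frac{(1+2b)M}{M+2b}\ge1 .
\]
The definition of $\mu$ gives $2(1+b)(M-\mu)=\mu(M-2)+M$, so (\ref{Ucond}) becomes
\[
\Phi:=(J+\mu)^2-2\mu(M-2)-2M\ge0 .
\]

(i) If $j=n-s$, then $M=\mu=1$ and $\Phi=(J+1)^2$. Otherwise the hypothesis says $J\ge(M+1)/2$, and
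\[
\Phi\ge\Big(\frac{M+1}2+\mu\Big)^2-2\mu(M-2)-2M=\Big(\mu-\frac{M-3}2\Big)^2+2(\mu-1)\ge0 .
\]

(ii) Take $s=1$ and $J=\lceil n/3\rceil-1\ge2$, so that $M=n-1-J\ge2J$. Choose
\[
b=\frac{M(J-2)}{2(M-J+1)},\qquad \gamma_n=\frac1{1+b}.
\]
Then $\mu=J-1$, and $\Phi\le(2J-1)^2-4(J-1)^2-4J=-3$. Moreover $b/n\to1/3$, which gives both limits. \qed

\medskip

If every single agent holds the belief in (ii), their worths add up to more than $v(N)$, so the core is empty.

\answerbox{Answer 3:}{In the complete graph with $n\ge7$, a belief in at least $\lceil n/3\rceil+1$ outsider coalitions protects the equal split for every $\gamma\in(0,1]$, and no smaller number does.}

\section{Conclusions}

For identical agents with linear demand and symmetric substitution, a belief in sufficiently fragmented outsiders guarantees cooperation in all networks of intensity at most $2/3$. The guarantee extends to no larger intensity, even if the beliefs and the division of the profit are chosen freely and all links have the same weight. The obstruction is that a merger among outsiders can help one deviator and hurt another, so that together they are insured against every coalition structure. In the complete graph suitable beliefs always exist, but they may require a number of coalitions linear in $n$.

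Theorem \ref{empty} uses small link weights and large graphs, and we do not claim that the shortfall is a constant fraction of $v(N)$. The largest possible relative shortfall above $2/3$, and the exact degree threshold for a given $\gamma$, remain open.

\end{document}
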